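# Equilibrium existence in scalar linear-quadratic mean-field-type difference games with binary noise and almost-sure affine constraints is NEXP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohapatra and Reddy compute equilibria of scalar linear-quadratic mean-field-type difference games, with affine constraints on the means, from a linear complementarity problem (LCP) of dimension linear in the horizon $K$. They propose to admit constraints on the realized state and controls as well. We determine the cost of this extension when the constraints hold almost surely and the noise consists of fair coins. Deciding whether an exact equilibrium exists is NEXP-complete, already for two players. Hence, without any complexity assumption, the problem has no polynomial-time reduction to an LCP. We also construct two-player games in which every LCP describing all equilibrium means has dimension at least $2^{K-2}$, which is optimal up to a constant factor. With one player and one saturation, an optimal mean control can have exponentially many digits. The existence question remains PSPACE-hard if an exponentially small loss of optimality is tolerated.

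## I. Introduction

In a mean-field-type game, the dynamics and costs depend on the distributions of the state and controls as well as on their realizations [2]. Applications also call for inequality constraints. For scalar linear-quadratic games with affine constraints on the *means*, Mohapatra and Reddy [1] obtain equilibria from a single LCP. It has one variable per constraint and stage, the mean controls are affine in its solution, and the noise needs only zero mean and finite variance. Their method builds on [3], and related reformulations cover deterministic, infinite-horizon and Stackelberg games [4]–[6]. A bound on a mean does not bound its realization, and [1] closes by proposing constraints that contain the state and controls themselves.

Solvability of an LCP is NP-complete [7], while sequential decisions against random events lead to PSPACE-hard problems [8], [9]. Verifying Nash equilibria in finite-horizon concurrent game systems is EXPTIME-complete [10]. NEXP-hardness is known for decentralized control [11] and for equilibria with payoff guarantees in Boolean games [12]. These two reductions rely on private observations or private randomization. To our knowledge, none of these bounds applies to convex games with one scalar state, pure strategies and common information.

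This letter shows that the reformulation of [1] has no efficient counterpart for almost-sure constraints, even with fair-coin noise.

- Existence of an exact equilibrium is NEXP-complete for two players. For shared constraints, so is existence of an equilibrium with two prescribed mean controls (Theorem 1).
- An LCP describing all equilibrium means can require dimension $2^{K-2}$. The scenario tree is therefore optimal up to a constant factor (Theorem 2).
- A rational LCP that delivers the exact means of just one equilibrium can require exponential encoding length (Theorem 3).
- An approximate version of the existence question, with exponentially small tolerance, is PSPACE-hard (Theorem 4).

The main observation is that one saturated control makes the optimal response to suitable states contain reciprocals of primes. A single expectation can then vanish only if exponentially many separate conditions hold. Prime denominators were used to force long exact answers by Lawrence [13], for volumes, and by Orzech and Rinard [14], for mixed equilibria. Ummels and Wojtczak [15] store counters in exact expected payoffs. We also borrow the use of tilings from [11] and the packing of Boolean equations into one integer from [16].

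Section II gives the model and two lemmas, and Section III proves the completeness theorem. Section IV bounds the size of reformulations and treats approximation. Section V works out small instances, and Section VI concludes.

*Notation.* We write $\mathbb E$ for expectation and $t^+=\max\{t,0\}$. An LCP of dimension $d$ asks for $\mu\in\mathbb R^d$ with $0\le\mu\perp\mathsf M\mu+\mathsf Q\ge0$. NEXP denotes nondeterministic time $2^{\mathrm{poly}}$.

## II. Preliminaries

There are $N$ players and decision stages $k=0,\dots,K-1$. The state and controls are scalar, and

$$x_{k+1}=a_kx_k+\bar a_k\mathbb E[x_k]+\sum_i\big(b_k^iu_k^i+\bar b_k^i\mathbb E[u_k^i]\big)+c_k+\sigma_kw_k. \tag{1a}$$

Player $i$ must satisfy, almost surely, the vector inequality

$$m_k^ix_k+\bar m_k^i\mathbb E[x_k]+\sum_j\big(n_k^{ij}u_k^j+\bar n_k^{ij}\mathbb E[u_k^j]\big)+d_k^i\ge0. \tag{1b}$$

She minimizes the expectation of

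$$J^i=\tfrac12\sum_{k=0}^{K}\big(q_k^ix_k^2+\bar q_k^i\mathbb E[x_k]^2\big)+\tfrac12\sum_{k=0}^{K-1}\sum_j\big(r_k^{ij}(u_k^j)^2+\bar r_k^{ij}\mathbb E[u_k^j]^2\big). \tag{1c}$$

The scalar inequalities in (1b) are her *rows*. Their number may vary with $k$ and may be zero. The constraints of [1] are the case $m_k^i=n_k^{ij}=0$.

Throughout, $x_0$ is deterministic and the $w_k$ are independent and uniform on $\{-1,1\}$. The data are rational, written in binary and listed stage by stage. A *node* of stage $k$ is a value of the disturbance history $(\sigma_0w_0,\dots,\sigma_{k-1}w_{k-1})$. Every node has probability at least $2^{-K}$. A strategy assigns a control to every node.

The following is the counterpart of [1, Assumption 1].

**Assumption 1.**
(i) Some strategy profile satisfies all rows.
(ii) All entries of $n_k^{ii}+\bar n_k^{ii}$ are nonzero.
(iii) $q_k^i\ge0$, $q_k^i+\bar q_k^i\ge0$, $r_k^{ii}>0$ and $r_k^{ii}+\bar r_k^{ii}>0$.

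**Definition 1.** A profile satisfying all rows is an *$\varepsilon$-equilibrium* if no player can lower her expected cost by more than $\varepsilon$ through a unilateral change that satisfies her own rows. An *equilibrium* is a $0$-equilibrium. A game is *shared* if every row that a player's strategy can affect is among her own rows.

*Remark 1.* The proof of [1, Theorem 1] uses only the deviating player's own rows, as Definition 1 does. In [1, Definition 1], deviations must respect the rows of all players. The two conventions agree for shared games, so the distinction matters below only for Theorem 1(a), Corollary 1(i) and Theorem 4.

The opponents in [1] also react to the state through feedback gains. In our constructions player 2 does not enter the dynamics. Her gains are therefore zero and her deviations cause no reaction, so this difference plays no role in the lower bounds.

We first record the standard scenario-tree reformulation.

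**Lemma 1.** *Let Assumption 1(iii) hold, with at most $s$ rows per player and stage. The equilibria are a linear image of the solutions of an LCP of dimension at most $N(s+2)2^K$, computable in exponential time.*

*Proof.* There are fewer than $2^K$ decision nodes. All states and means are affine in the controls at these nodes. The identity

$$q\,\mathbb E[x^2]+\bar q\,\mathbb E[x]^2=q\operatorname{Var}(x)+(q+\bar q)\mathbb E[x]^2$$

shows that each player solves a convex quadratic program with affine constraints. Her Karush–Kuhn–Tucker conditions are thus necessary and sufficient. They have one multiplier per row and node, and one affine stationarity equation $g=0$ per control $u$. Write $u=u_+-u_-$, and replace $g=0$ by $0\le u_+\perp g\ge0$ and $0\le u_-\perp-g\ge0$. ∎

Next we solve a one-player problem with a single saturation, which we call the *tail*. Let $L=2^\ell$ with $\ell\ge1$. Starting from a state $X$, the tail has $\ell+2$ stages.

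1. An unconstrained control $u$ moves the state to $z=X/(4L)+u$.
2. During $\ell$ uncontrolled stages, the state receives disturbances of sizes $2^{j-1}$, $j=0,\dots,\ell-1$. Their sum $W$ is uniform on $\{(L-1)/2-j:0\le j<L\}$.
3. A control $v$ with $|v|\le L/4$ produces the terminal state $z+W+v$.

The cost is $\tfrac12\mathbb E[u^2+v^2+(z+W+v)^2]$. Let $V(X)$ be its minimum and $\varphi(X)$ the unique optimal $u$.

**Lemma 2.** *The function $\varphi$ is odd, and $V$ is differentiable with $|V'(X)|\le|X|$. If $X=6LD+D^2+h$ with $D\in\{1,\dots,L-1\}$ and $|h|\le3L+D$, then*

$$\varphi(X)=D+\frac{h}{2(3L+D)}-\frac X{4L}. \tag{2}$$

*Proof.* Given $y=z+W$, the best $v$ is the projection of $-y/2$ onto $[-L/4,L/4]$. The resulting cost $H(y)$ is even and convex, with

$$H'(y)=\tfrac12y+\tfrac12\operatorname{sign}(y)\,(|y|-L/2)^+.$$

Put $G(z)=\mathbb E[H(z+W)]$. The optimal $z$ is the unique solution of

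$$4L\big(z+G'(z)\big)=X.$$

Since $G'$ is odd and nondecreasing, $z$ is odd in $X$ and lies between $0$ and $X/(4L)$. Together with $V'(X)=-\varphi(X)/(4L)$, this gives the first two claims.

Now let $z=D+t$ with $|t|\le\frac12$. Then $z+W>-L/2$. The values of $z+W-L/2$ are $t+D-\frac12-j$, which are nonnegative for $j<D$ and nonpositive for $j\ge D$. Consequently,

$$G'(z)=\frac z2+\frac{Dt+D^2/2}{2L},\qquad 4L\big(z+G'(z)\big)=6LD+D^2+2(3L+D)t.$$

Taking $t=h/(2(3L+D))$ proves (2). ∎

For a prime $p=3L+D\in(3L,4L)$, define $X_p=6LD+D^2+2$. Then $0<X_p<8L^2$, and (2) gives

$$4L\,\varphi(X_p)\in\frac{4L}{p}+\mathbb Z. \tag{3}$$

## III. Main result

We use three known results.

- **Tiling** [17, Theorem 3]. The input consists of $n$ in unary, a finite set of square tile types with colored sides, and a seed tile. It is NEXP-complete to decide whether the $2^n\times2^n$ board can be tiled with the seed in the top-left cell, white on the boundary, and equal colors across every inner edge.
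- **Primes between cubes** [18]. For every sufficiently large integer $\lambda$, the interval $(\lambda^3,(\lambda+1)^3)$ contains a prime.
- **Primality** [19]. Primality is decidable in polynomial time.

**Theorem 1.** *For games (1) satisfying Assumption 1, both of the following questions are NEXP-complete, and both are NEXP-hard for $N=2$.*

*(a) Does the game have an equilibrium?*

*(b) Given a stage $T$, does it have an equilibrium with $\mathbb E[u_T^1]=\mathbb E[u_{T+1}^1]=0$?*

*Question (b) remains NEXP-hard for shared two-player games that have no mean-field terms and do have an equilibrium.*

*Proof.* For membership, guess which member of each complementary pair in Lemma 1 vanishes. What remains, including the two equations in (b), is a linear feasibility problem of exponential size. We prove hardness in five steps.

**Step 1 – (Encoding a circuit in one number):** Fix $L=2^\ell$ and put $M=8L^2$. Let $C$ be a circuit of NAND gates in which every input feeds a gate. Its inputs are ordered, and each is marked *random* or *chosen*. Let $Z$ be an integer linear function of the chosen inputs, with $|Z|<M$ on Boolean values.

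For each gate $l\ge1$, introduce two further chosen bits: its output $g_l$ and a slack $f_l$. Introduce one more chosen bit $f_0$. If the input wires of gate $l$ carry the bits $\xi_l$ and $\zeta_l$, set

$$e_0=g_{\rm out}+2f_0-1,\qquad e_l=\xi_l+\zeta_l+2g_l-f_l-2.$$

On Boolean values, $|e_l|\le3$. The slacks can be chosen to make all $e_l$ vanish exactly when every gate is evaluated correctly and $C$ accepts.

List all bits as $y_0,\dots,y_{T-1}$, beginning with the inputs in their given order. Define integers $x_0$ and $\gamma_k$ by

$$X:=Z+2M\sum_{l\ge0}4^le_l=x_0+\sum_{k<T}\gamma_ky_k. \tag{4}$$

Every random bit has $\gamma_k>0$. If some $e_l$ is nonzero, then $\sum_l4^le_l$ is a nonzero integer, as one sees from the least such $l$. Thus, on Boolean values,

$$|X|\le M\iff\text{all }e_l=0,\qquad\text{and in that case }X=Z. \tag{5}$$

**Step 2 – (Construction of the game):** The state starts at $x_0$. For $k<T$, let $x_{k+1}=x_k+\gamma_ky_k$, where $y_k=(1+w_k)/2$ for a random bit and $y_k=u_k^1-1$ for a chosen bit. Then $x_T=X$.

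At a chosen stage, put $\tilde y_k=u_k^2-1$ and give both players the four rows

$$y_k\ge\rho(\tilde y_k),\qquad\tilde y_k\ge\rho(y_k),\qquad\text{where }\rho(t)=\max\{t/2,\;2t-1\}. \tag{6}$$

At stage $T$ the state is unchanged, and player 1 has the three rows

$$u_T^1\ge\max\{0,\;x_T-M,\;-x_T-M\}.$$

From stage $T+1$ onward she faces the tail, with $u=u_{T+1}^1$.

Let $S=|x_0|+\sum_k|\gamma_k|$. The costs are

$$J^1=\tfrac12x_K^2+\tfrac12\sum_kr_k(u_k^1)^2,\qquad J^2=\tfrac12\sum_k(u_k^2)^2,$$

where $r_k=2S^2+1$ at chosen stages and $r_k=1$ otherwise.

Call this game $\Gamma$. It is shared, has no mean-field terms, and satisfies Assumption 1(ii) and (iii). It is computable in time polynomial in $\ell$ and the sizes of $C$ and $Z$.

**Step 3 – (Equilibria of the game):** The function $\rho$ is increasing, and $\rho(t)>t$ outside $[0,1]$. It maps each of $(-\infty,0)$ and $(1,\infty)$ into itself. Since (6) implies $y_k\ge\rho(\rho(y_k))$, and likewise for $\tilde y_k$, both variables lie in $[0,1]$. In particular, $|x_T|\le S$.

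Given $x_T=X$, player 1 has a unique best continuation. It satisfies

$$u_T^1=(|X|-M)^+,\qquad u_{T+1}^1=\varphi(X), \tag{7}$$

and costs $U(X)=\frac12\big((|X|-M)^+\big)^2+V(X)$. By Lemma 2, $|U'|\le2S$ on $[-S,S]$.

Consider an $\varepsilon$-equilibrium and a node of a chosen stage $k$. Player 1 can lower $y_k$ at this node by $\Delta=y_k-\rho(\tilde y_k)$, keep her other controls before stage $T$, and then continue optimally. This respects her rows. Conditional on the node, she saves at least $(2S^2+1)\Delta$ at stage $k$, because her control stays at least $1$. Meanwhile $U(x_T)$ rises by at most $2S^2\Delta$. Hence $\Delta\le2^K\varepsilon$.

Player 2 can similarly lower $\tilde y_k$ to $\rho(y_k)$, so $\tilde y_k-\rho(y_k)\le2^K\varepsilon$. On $[0,1]$ we have

$$t-\rho(t)=\min\{t/2,\;1-t\}\ge\tfrac12\operatorname{dist}(t,\{0,1\}).$$

Adding the two estimates therefore gives

$$\operatorname{dist}(y_k,\{0,1\})\le2^{K+2}\varepsilon. \tag{8}$$

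For $\varepsilon=0$ we obtain $y_k=\tilde y_k\in\{0,1\}$.

Conversely, when $y_k=\tilde y_k\in\{0,1\}$, the rows (6) allow neither player to change her control alone. So the equilibria of $\Gamma$ are exactly the following profiles:

- each chosen bit $y_k=\tilde y_k$ is an arbitrary Boolean function of the preceding random bits;
- player 1 uses her best continuation from stage $T$;
- all remaining controls are zero.

In particular, $\Gamma$ has an equilibrium and satisfies Assumption 1(i). By (5) and (7), an equilibrium has $\mathbb E[u_T^1]=0$ exactly when all $e_l$ vanish on every path.

**Step 4 – (Testing a tiling with one expectation):** Take a tiling instance. Number the pairs (inner edge, color) injectively, in an efficiently computable way, by integers $0\le\iota<2^{\nu-4}$. We may take $\nu$ polynomial in the input size and larger than any fixed constant. Set $L=8^\nu$, and attach to pair $\iota$ the interval

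$$\big(\lambda^3,(\lambda+1)^3\big),\qquad\lambda=3\cdot2^{\nu-1}+\iota.$$

These intervals are disjoint, and each contains a prime. They lie in $(3L,4L)$ because $(3/2)^3>3$ and $(25/16)^3<4$.

The inputs of $C$ are, in order:

1. $2n$ random bits naming a cell;
2. chosen bits naming a tile;
3. two random bits naming a side of the cell;
4. chosen bits naming an integer $p<4L$ and two integers in $[0,M)$, whose difference is $Z$.

The circuit accepts when the tile is an allowed type, is the seed if the cell is the top-left one, and one of the following holds.

- The side is on the boundary, the tile is white on that side, and $Z=0$.
- The side is an inner edge, and $p$ is a prime in the interval attached to that edge and the tile's color on it. Moreover, $Z=X_p$ for a right or lower side, and $Z=-X_p$ for a left or upper side.

Such a circuit can be constructed in polynomial time.

Suppose an equilibrium has $\mathbb E[u_T^1]=\mathbb E[u_{T+1}^1]=0$. By Step 3, $C$ accepts and $x_T=Z$ on every path. The tile is chosen before the side is drawn, so the equilibrium assigns one tile to each cell. The seed and boundary conditions hold.

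Let $\kappa_p$ be the number of pairs (cell, side) with $Z=X_p$, minus the number with $Z=-X_p$. A prime belongs to at most one edge. That edge is seen from two cells, once with each sign, so $\kappa_p\in\{-1,0,1\}$. Since $\varphi$ is odd,

$$0=4^{n+1}\,\mathbb E[u_{T+1}^1]=\sum_p\kappa_p\,\varphi(X_p). \tag{9}$$

By (3), $\sum_p4L\kappa_p/p$ is an integer. Multiply this sum by the product of the primes involved and reduce modulo any one of them, say $p$. This gives $p\mid4L\kappa_p$. As $4L$ is a power of two and $p$ is odd, every $\kappa_p$ is zero.

The two cells at each inner edge therefore name the same prime, and hence the same color. The assignment is a tiling.

Conversely, given a tiling, fix one prime in each interval. Let the chosen bits report the tile, the appropriate prime and value of $Z$, and the correct gate and slack values. Step 3 gives an equilibrium with $u_T^1=0$. All $\kappa_p$ vanish, so $\mathbb E[u_{T+1}^1]=0$. This proves (b).

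**Step 5 – (From prescribed means to existence):** Obtain $\Gamma^*$ from $\Gamma$ by giving player 2 the additional rows

$$\mathbb E[u_k^2]\ge\mathbb E[u_k^1],\qquad\mathbb E[u_k^2]\ge-\mathbb E[u_k^1],\qquad\mathbb E[u_k^2]\le0,\qquad k\in\{T,T+1\}. \tag{10}$$

Player 1's problem is unchanged. The new rows can hold only if $\mathbb E[u_T^1]=\mathbb E[u_{T+1}^1]=0$. In that case they allow $u_T^2=u_{T+1}^2=0$, which remains player 2's unique best choice. Hence the equilibria of $\Gamma^*$ are exactly the equilibria of $\Gamma$ sought in (b).

Assumption 1(ii) and (iii) still hold. For (i), set all chosen inputs to zero, so that $Z=0$. Use the correct gate and slack values for $l\ge1$, and take $f_0=(1-g_{\rm out})/2$. Put $\tilde y_k=y_k$, which satisfies (6) also at the value $\frac12$. Then all $e_l$ vanish and $x_T=0$. Setting the remaining controls to zero satisfies every row. This proves (a). ∎

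*Remark 2.* In $\Gamma$ and $\Gamma^*$, each player's cost is strictly convex and depends only on her own strategy. Potential structure or strong monotonicity of the costs therefore does not remove the hardness. Two players are also necessary in (a), since with one player Assumption 1 guarantees a unique optimum.

## IV. Solvability

We now ask which features of the LCP in [1, Theorem 2] can survive under (1b). Its efficient construction cannot.

**Corollary 1.** *For two-player games (1) satisfying Assumption 1, no polynomial-time algorithm produces either of the following:*

*(i) a rational LCP that is solvable exactly when the game has an equilibrium;*

*(ii) even for shared games only, a rational LCP and a rational affine map carrying its solution set onto the set of equilibrium mean controls.*

*Proof.* Guessing the complementarity pattern would place question (a) or (b), respectively, in NP. But $\mathrm{NP}\ne\mathrm{NEXP}$ by the nondeterministic time hierarchy theorem [20]. ∎

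The dimension cannot stay small either, even with unlimited preprocessing and arbitrary real coefficients.

**Theorem 2.** *For every $K\ge3$ there is a shared two-player game (1) satisfying Assumption 1, with no mean-field terms and at most four rows per player and stage, in which $\mathbb E[u_{K-1}^1]$ takes exactly $2^{2^{K-2}}$ values over the equilibria. Every LCP whose solution set maps affinely onto these values has dimension at least $2^{K-2}$. Dimension $12\cdot2^K$ suffices.*

*Proof.* Let $n=K-2$ and $Y=5^n+1$. Let $\theta_1,\dots,\theta_n\in(1,2)$ be parameters. The costs are $J^i=\frac12\sum_k(u_k^i)^2$. Set $x_0=x_K=0$ and

$$x_{k+1}=u_k^1+5^kw_k\quad(0\le k<n),\qquad x_{n+1}=u_n^1.$$

Player 1 has the rows

$$u_0^1\ge1,\qquad u_k^1\ge\max\{x_k,\theta_kx_k\}+5^{k-1}\quad(1\le k\le n). \tag{11}$$

At the last stage, both players have the four rows

$$u_{n+1}^i\ge\max\big\{(u_{n+1}^j+x_{n+1})/2,\;2u_{n+1}^j-Y\big\},\qquad\{i,j\}=\{1,2\}. \tag{12}$$

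Let $\underline u_k$ be the controls that make (11) tight. Induction gives $1\le\underline u_k\le5^k$ and

$$\underline u_k=\begin{cases}\underline u_{k-1},&w_{k-1}=-1,\\ \theta_k(\underline u_{k-1}+5^{k-1})+5^{k-1},&w_{k-1}=1.\end{cases} \tag{13}$$

The right-hand sides of (11) and (12) are nondecreasing in the state. Thus (11) implies $u_k^1\ge\underline u_k$ for $k\le n$, and replacing these controls by $\underline u_k$ preserves all rows. Every equilibrium therefore has $u_k^1=\underline u_k$ for $k\le n$.

The substitution $u_{n+1}^i=\underline u_n+(Y-\underline u_n)t_i$ now turns (12) into (6). Each player lowers her control as far as possible, so $t_1=\rho(t_2)$ and $t_2=\rho(t_1)$. As in Step 3, $t_1=t_2\in\{0,1\}$.

Conversely, each such choice at the $2^n$ last nodes gives an equilibrium, with player 2's earlier controls zero. Indeed, all constrained controls are positive, and no unilateral deviation can lower any of them. The equilibrium values of $\mathbb E[u_{n+1}^1]$ are consequently

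$$Y-2^{-n}\sum_{\omega\in A}\big(Y-\underline u_n(\omega)\big),\qquad A\subseteq\{-1,1\}^n. \tag{14}$$

By (13), $Y-\underline u_n(\omega)$ is a polynomial in only those $\theta_k$ for which $\omega_{k-1}=1$. It contains their product with a nonzero coefficient, also when the product is empty. These polynomials are triangular with respect to inclusion of their sets of variables, and so are linearly independent. The $2^{2^n}$ polynomials (14) are therefore distinct, and they take distinct values at some rational $\theta\in(1,2)^n$. Fix such a $\theta$.

The solution set of an LCP of dimension $d$ is a union of at most $2^d$ convex sets. An affine map into a finite set is constant on each of them. Hence $2^d\ge2^{2^n}$. The upper bound is Lemma 1 with $N=2$ and $s=4$. ∎

*Remark 3.* Theorem 2 does not bound the encoding length of the $\theta_k$, and it concerns LCPs that describe all equilibria. The next result has short data and applies to LCPs that deliver just one.

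**Theorem 3.** *For every even $K\ge8$ there is a one-player game (1) satisfying Assumption 1, with no mean-field terms and coefficients of $O(K)$ bits, whose only constraint is a two-sided bound on the last control. One of its optimal mean controls has a reduced denominator of $\Omega(2^{K/2})$ bits. Any solvable rational LCP, together with a rational affine map sending each solution to this mean, has total encoding length $2^{\Omega(K)}$.*

*Proof.* Write $K=2\ell+2$ and $L=2^\ell\ge8$. Start at $x_0=2L(L+1)$, and let $x_{k+1}=x_k+2^{k+1}Lw_k$ for $k<\ell$. Then $x_\ell$ is uniform on $\{4L,8L,\dots,4L^2\}$. Append the tail, and use unit control weights throughout. The optimal strategy satisfies

$$L\,\mathbb E[u_\ell]=\sum_{j=1}^L\varphi(4Lj). \tag{15}$$

The intervals

$$I_D=\{X:|X-6LD-D^2|\le3L+D\},\qquad1\le D<L,$$

are consecutive and cover $[3L,7L^2-4L]$. So (2) applies to every term of (15).

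Fix a prime $p=3L+D$ with $1\le D\le L/2$. Then $I_D\subset(0,4L^2]$. Terms of (15) with argument outside $I_D$ have denominators prime to $p$. The length of $I_D$ is $2p\in(6L,8L)$, so it contains one or two multiples of $4L$. Their offsets $h$ in (2) are odd, because $D$ is odd.

- If there is one multiple, then $0<|h|<4L-p<p$.
- If there are two, with offsets $h$ and $h+4L$, the offsets sum to $2(h+2L)$, and $0<|h+2L|\le p-2L$.

In neither case does $p$ divide the sum of the offsets. Hence $p$ divides the reduced denominator of $\mathbb E[u_\ell]$. By the prime number theorem, the product of the primes in $(3L,7L/2]$ is $e^{(1/2+o(1))L}$. This proves the first claim.

A solvable rational LCP has a solution that is a vertex of the polyhedron defined by one complementarity pattern. That solution and its affine image have length polynomial in the total encoding length. This proves the second claim. ∎

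The preceding results concern exact equilibria. The same construction, used as a game against nature [8], also gives a bound for approximate ones.

**Theorem 4.** *Given a two-player game (1) satisfying Assumption 1 and a rational $\varepsilon>0$ written in binary, it is PSPACE-hard to distinguish games having an equilibrium from games having no $\varepsilon$-equilibrium.*

*Proof.* We reduce from the truth of quantified Boolean formulas, which is PSPACE-complete [21]. Let $C$ evaluate the quantifier-free part. Order its inputs as in the quantifier prefix, with universal variables random and existential variables chosen. Build $\Gamma^*$ with $Z=0$ and $L=2$, and put $\varepsilon=2^{-K-2}/S$.

If the formula is true, a winning strategy makes $x_T=0$ on every path. Steps 3 and 5 then give an equilibrium.

Conversely, take an $\varepsilon$-equilibrium. The rows (10) and $u_T^1\ge0$ force $u_T^1=0$, so $|x_T|\le M$ on every path. The deviations used to derive (8) remain available in $\Gamma^*$. Round each chosen bit to its nearest Boolean value. By (8), this changes (4) by at most $1$. The rounded value is a multiple of $2M$ with absolute value at most $M+1$, and so is zero.

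By (5), $C$ accepts on every path. Each rounded bit depends only on the preceding random bits, so the formula is true. ∎

## V. Numerical Illustration

Take $L=8$ in the tail. The primes between $3L$ and $4L$ are $29$ and $31$, with $X_{29}=267$ and $X_{31}=387$. Formula (2) gives

$$\varphi(267)=-\frac{3071}{32\cdot29},\qquad\varphi(387)=-\frac{5021}{32\cdot31}.$$

Each response carries its own prime, which prevents different edges from cancelling in (9). The problem of Theorem 3 with the same $L$ has eight stages, and (15) yields

$$\mathbb E[u_3]=-\frac{769387}{2^4\cdot3\cdot5^2\cdot13\cdot29}.$$

For Theorem 2, take $K=4$, $\theta_1=3/2$ and $\theta_2=5/3$. Then $Y=26$, and $\underline u_2$ takes the values $1,4,15,20$. The equilibrium values of $\mathbb E[u_3^1]$ are the sixteen numbers $26-j/4$ with

$$j\in\{0,6,11,17,22,25,28,31,33,36,39,42,47,53,58,64\}.$$

At the horizon $K=140$ used for the microgrid in [1], the game of Theorem 2 requires an LCP of dimension at least $2^{138}$.

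## VI. Conclusion

The restriction to mean constraints is essential for the compact LCP of [1]. With almost-sure constraints and fair-coin noise, existence of an exact equilibrium is NEXP-complete for two players and a scalar state. In the worst case, no LCP describing all equilibrium means improves on the scenario tree by more than a constant factor.

Two questions remain open. Our proofs use discrete noise and do not settle the Gaussian case. We also do not know whether the PSPACE lower bound for approximate equilibria is tight.

## References

[1] P. S. Mohapatra and P. V. Reddy, "Linear-quadratic mean-field-type difference games with coupled affine inequality constraints," *IEEE Control Syst. Lett.*, 2023; arXiv:2303.07824.

[2] J. Barreiro-Gomez and H. Tembine, *Mean-Field-Type Games for Engineers*. CRC Press, 2021.

[3] P. V. Reddy and G. Zaccour, "Open-loop Nash equilibria in a class of linear-quadratic difference games with constraints," *IEEE Trans. Autom. Control*, vol. 60, 2015.

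[4] P. S. Mohapatra and P. V. Reddy, "Generalized open-loop Nash equilibria in linear-quadratic difference games with coupled-affine inequality constraints," arXiv:2310.01895.

[5] P. S. Mohapatra, "Infinite-horizon linear-quadratic difference games with coupled affine inequality constraints: Open-loop generalized Nash equilibria," arXiv:2606.30343.

[6] S. Ghosh and P. V. Reddy, "Open-loop Stackelberg LQ difference games with coupled-affine inequality constraints: An exact OCP–LCS/LCQP reformulation," arXiv:2609.04928.

[7] S. J. Chung, "NP-completeness of the linear complementarity problem," *J. Optim. Theory Appl.*, vol. 60, 1989.

[8] C. H. Papadimitriou, "Games against nature," *J. Comput. Syst. Sci.*, vol. 31, 1985.

[9] M. Dyer and L. Stougie, "Computational complexity of stochastic programming problems," *Math. Program.*, vol. 106, 2006.

[10] S. Rajasekaran and M. Y. Vardi, "Verifying equilibria in finite-horizon probabilistic concurrent game systems," arXiv:2503.14690.

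[11] D. S. Bernstein, R. Givan, N. Immerman and S. Zilberstein, "The complexity of decentralized control of Markov decision processes," *Math. Oper. Res.*, vol. 27, 2002.

[12] E. Ianovski and L. Ong, "EGuaranteeNash for Boolean games is NEXP-hard," arXiv:1312.4114.

[13] J. Lawrence, "Polytope volume computation," *Math. Comp.*, vol. 57, 1991.

[14] E. Orzech and M. Rinard, "Randomness requirements and asymmetries in Nash equilibria," arXiv:2312.17364.

[15] M. Ummels and D. Wojtczak, "The complexity of Nash equilibria in stochastic multiplayer games," arXiv:1109.4017.

[16] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.

[17] F. Schwarzentruber, "The complexity of tiling problems," arXiv:1907.00102.

[18] A. E. Ingham, "On the difference between consecutive primes," *Quart. J. Math.*, vol. 8, 1937.

[19] M. Agrawal, N. Kayal and N. Saxena, "PRIMES is in P," *Ann. of Math.*, vol. 160, 2004.

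[20] J. I. Seiferas, M. J. Fischer and A. R. Meyer, "Separating nondeterministic time complexity classes," *J. ACM*, vol. 25, 1978.

[21] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *Proc. 5th ACM Symp. Theory of Computing*, 1973.
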